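# Unavoidable Contacts in State Constrained Control of a Point Mass: Sharp Exponents and a Logarithmic Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Vinter showed that the first-order minimax condition can be informative when the state constrained minimum principle is not. Their example is a double integrator that cannot avoid touching the constraint boundary. We measure this degeneracy in the $m$-dimensional version of the example: a point mass in the nonnegative orthant, with acceleration in a convex polytope and a linear terminal cost. We assume that some admissible trajectory has interior endpoints. If such a trajectory has $N$ contacts with the boundary, counted wall by wall, then violating the constraints by $\varepsilon$ lowers the cost by $O(\varepsilon^{2^{-N}})$. For $m\le2$ the gain is $O(\varepsilon^{2^{-m}})$, with no assumption on the contacts. All these exponents are attained. For $m=3$ there need be no Hölder bound: in an explicit problem whose control set has five vertices, the gain has exact order $1/\log(1/\varepsilon)$. In that problem, the normal minimum principle holds to a small accuracy $\delta$ only with measures of mass at least $e^{c/\delta}$. Moreover, no finite family of multipliers, for the problem and its tail subproblems, accounts for the minimax condition at the minimizer.

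**Keywords** Optimal control · State constraints · Minimum principle · Degeneracy · Error bounds

**Mathematics Subject Classification** 49K15 · 49K40 · 90C31

## 1 Introduction

Mayne and Vinter [8] compare the minimum principle with two conditions that come from the convergence analysis of algorithms. One of them, the integrated first-order minimax condition, is equivalent to the minimum principle. The other, the pointwise first-order minimax condition, is weaker when there are no state constraints, but becomes independent when they are present. The decisive case is their Example Two, a double integrator that must brake as hard as it can and even then touches the constraint boundary. A Dirac measure at the contact makes every admissible process an extremal, while the minimax condition still discriminates on the remaining interval.

In that example the minimum principle is easily repaired, in either of two ways. One can apply it a second time, after the contact, and so recover the minimax condition. Or one can insist that the cost multiplier equal 1 and accept a defect in the other relations. This defect tends to zero as the permitted mass $R$ of the measure multiplier grows. Its least value is also the error of the exact penalty method with parameter $R$.

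We ask how far these repairs extend when the scalar double integrator is replaced by a point mass in an $m$-dimensional orthant. The results, for problems having an admissible trajectory with interior endpoints, are as follows.

| Situation | Gain from violation $\varepsilon$ | Least defect at mass $R$ |
|---|---|---|
| Such a trajectory has $N\ge1$ contacts | $O(\varepsilon^{2^{-N}})$ | $O(R^{-1/(2^N-1)})$ |
| $m=1$ | $O(\varepsilon^{1/2})$ | $O(R^{-1})$ |
| $m=2$ | $O(\varepsilon^{1/4})$ | $O(R^{-1/3})$ |
| The example of Sect. 7, with $m=3$ | $\asymp1/\log(1/\varepsilon)$ | $\asymp1/\log R$ |

Each upper bound is attained. Thus three is the least number of state constraints for which Hölder estimates can fail in this class. In the example, the first repair requires infinitely many applications of the minimum principle, and the second requires exponentially large multipliers.

Non-degenerate forms of the minimum principle [1,6] are aimed at degeneracy at the endpoints, which is absent here. The distance estimates of [2,3] assume inward pointing velocities, which do not exist at a tangential contact with a position constraint. Infinite sequences of contacts are known for constraints of order three and higher [9,13], where they are selected by the cost. In our example the constraints have order two, and every admissible trajectory makes the contacts.

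The closest results are in finite-dimensional convex programming. The proof of Theorem 4.1 adapts the facial reduction of Borwein and Wolkowicz [4]. The loss of one square root per reduction step, and chains of square roots showing that the loss is real, are due to Wang and Pang [12] and Sturm [11]; see also [5]. In those settings the dimension bounds the number of steps. Logarithmic error bounds are known for the exponential cone [7], where they reflect the shape of the cone. We know of no earlier example of a logarithmic rate for a time-invariant linear system with polyhedral constraints on a finite horizon.

## 2 Problem Formulation

Consider the problem

$$
(L)\ \begin{cases}
\text{Minimize } g(\xi):=g_0\cdot\xi(T)+g_1\cdot\dot\xi(T)\ \text{ subject to}\\
\ddot\xi(t)=u(t)\in\Omega,\quad\text{a.e. }t\in[0,T],\\
\xi_i(t)\ge0,\quad\text{for all }t\in[0,T]\text{ and }i=1,\dots,m,\\
\xi(0)\text{ and }\dot\xi(0)\text{ given.}
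\end{cases}
$$

Here $g_0,g_1\in\mathbb R^m$, and $\Omega\subset\mathbb R^m$ is a convex polytope, possibly with empty interior. Example Two of [8] is an instance with $m=1$.

A *trajectory* is a function $\xi$, with $\dot\xi$ Lipschitz, that satisfies the dynamics and the initial conditions. Its *state* is $(\xi,\dot\xi)$. The controls of $\xi,\bar\xi,\xi^\circ,\dots$ are written $u,\bar u,u^\circ,\dots$. The trajectories form a convex set, compact in the $C^1$ norm $\|\cdot\|$. We write $F$ for the set of *admissible* trajectories, those with $\xi\ge0$, and measure $\operatorname{dist}(\xi,F)$ in this norm. Put

$$
\operatorname{viol}(\xi):=\max_{i,t}\,(-\xi_i(t))^+,\qquad
V(\varepsilon):=\min\{g(\xi):\operatorname{viol}(\xi)\le\varepsilon\},\qquad
G(\varepsilon):=V(0)-V(\varepsilon).
$$

A trajectory has *interior endpoints* if all coordinates of $\xi(0)$ and $\xi(T)$ are positive. Our standing hypothesis is:

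**(H):** Some admissible trajectory has interior endpoints.

A *contact* of $\xi\in F$ is a pair $(i,\tau)$ with $\xi_i(\tau)=0$. If $0<\tau<T$, then also $\dot\xi_i(\tau)=0$. A contact is *unavoidable* if it is shared by all admissible trajectories. If $\{\xi^k\}_{k\ge1}$ is dense in $F$, then $\sum_k2^{-k}\xi^k$ is admissible and has only unavoidable contacts.

*Notation:* $|\cdot|$ is the maximum norm and $\mathbf e_i$ is the $i$th unit vector. The letters $C$ and $c$ denote positive constants that depend on the problem and on fixed reference objects, but not on $\xi$, $\varepsilon$, $\delta$ or $R$.

## 3 Analytical Tools

**1. Elementary estimates.** If $0\le f\le M$ on an interval and $r_0\in\mathbb R$, then

$$
\Big(\int f\,dr\Big)^2\le4M\int|r-r_0|\,f\,dr. \tag{1}
$$

Indeed, for given $\int f$, the right side is least when $f=M$ on an interval centred at $r_0$.

Fix $\tau\in(0,T)$. For small $\delta$, Taylor's formula at $\tau\pm\delta$ shows that

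$$
\operatorname{viol}(\xi)\le\delta^2\ \text{ and }\ \xi_i(\tau)\le\delta^2\quad\Longrightarrow\quad|\dot\xi_i(\tau)|\le C\delta. \tag{2}
$$

Finally, for $r\ne s$ the vector

$$
a(\xi;s,r):=2\,\frac{\xi(r)-\xi(s)-(r-s)\dot\xi(s)}{(r-s)^2} \tag{3}
$$

is a weighted mean of the values of $u$ between $s$ and $r$.

**2. Face fields.** A *face field* $\Phi$ consists of a finite partition of $[0,T]$ and, on each of its open intervals (the *pieces*), a nonempty face of $\Omega$. A control is *in* $\Phi$ if $u(t)\in\Phi(t)$ a.e. Set

$$
\Delta(u,\Phi):=\int_0^T\operatorname{dist}(u(t),\Phi(t))\,dt.
$$

The *projection* of $u$ on $\Phi$ is the pointwise Euclidean projection. It changes the trajectory by at most $C\Delta(u,\Phi)$ in norm.

**Proposition 3.1** *Let $\Phi$ be a face field and let $\sigma:[0,T]\to\mathbb R^m$ be piecewise affine. Let $\Phi^\sigma(t)$ be the face of $\Phi(t)$ on which $v\mapsto\sigma(t)\cdot v$ is maximal. Then $\Phi^\sigma$ is a face field, and every control $u$ in $\Phi$ satisfies*

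$$
\Delta(u,\Phi^\sigma)\le C\gamma(u)^{1/2},\qquad\text{where}\quad
\gamma(u):=\int_0^T\Big(\max_{v\in\Phi(t)}\sigma(t)\cdot v-\sigma(t)\cdot u(t)\Big)dt.
$$

*If $\sigma$ is piecewise constant, then $\Delta(u,\Phi^\sigma)\le C\gamma(u)$.*

**Proof** Refine the partition so that, on each piece, $\sigma$ is affine and each function $\sigma(t)\cdot(v-v')$, with $v,v'$ vertices of $\Omega$, either vanishes identically or has no zero. Then $\Phi^\sigma$ is constant on each piece.

Let $\rho(t)$ be the distance from $t$ to the ends of its piece. At a vertex of $\Phi(t)$ outside $\Phi^\sigma(t)$, the integrand of $\gamma$ is affine and positive on the piece, hence at least $c\rho(t)$. Writing $u(t)$ as a convex combination of vertices, we find that the integrand is at least $c\rho(t)\operatorname{dist}(u(t),\Phi^\sigma(t))$. Now apply (1) on each half of each piece. If $\sigma$ is piecewise constant, the factor $\rho$ can be omitted. $\square$

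**3. Restoring admissibility.** Given $\Phi$, let $\Lambda(t)$ be the linear space parallel to $\Phi(t)$. A *correction* is a function that is affine and $\Lambda$-valued on the middle third of each piece, and zero elsewhere. Corrections form a finite-dimensional space. On each piece, the moments $(\int w\,dt,\int tw\,dt)$ of a correction $w$ can be any pair in $\Lambda\times\Lambda$. We call a control *central* if it is in $\Phi$ and remains so when any sufficiently small correction is added.

**Proposition 3.2** *Let $\Phi$ be a face field, and let $\xi^*\in F$ have interior endpoints and a central control. Suppose that, on each piece and for each $i$, either $\xi^*_i>0$ throughout, or $\xi^*_i\equiv0$ and $v_i=0$ for all $v$ in the face. Let $\mathcal C$ be the set of contacts of $\xi^*$ at partition points. Then $\operatorname{dist}(\xi,F)\le C\delta$ for every trajectory $\xi$ such that*

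$$
\operatorname{viol}(\xi)\le\delta^2,\qquad\Delta(u,\Phi)\le\delta,\qquad\xi_i(\tau)\le\delta^2\ \text{ for all }(i,\tau)\in\mathcal C.
$$

**Proof** The set of trajectories is bounded, so we may assume that $\delta$ is small. In Steps 1 and 2 we allow controls to leave $\Omega$.

*Step 1 (exact contacts).* Let $u^1$ be the projection of $u$ on $\Phi$. By (2), the numbers $\xi^1_i(\tau)$ and $\dot\xi^1_i(\tau)$, for $(i,\tau)\in\mathcal C$, are $O(\delta)$. They depend linearly on the moments of the $\Lambda$-valued function $u^1-u^*$ on the pieces. Hence they can be cancelled by a correction, which by finite dimensionality can be taken of size $O(\delta)$.

Adding it to $u^1$ gives $\xi^2$, with $\|\xi^2-\xi\|\le C\delta$ and $\xi^2_i(\tau)=\dot\xi^2_i(\tau)=0$ for $(i,\tau)\in\mathcal C$. For these pairs,

$$
\xi^2_i(t)\ge\xi_i(t)-\xi_i(\tau)-C\delta|t-\tau|\ge-2\delta^2-C\delta|t-\tau|. \tag{4}
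$$

*Step 2 (positivity near contacts).* Take a piece $(s,s')$ with middle third $[q,q']$, and put $a:=a(\xi^*;s,q)$. This vector lies in the face assigned to the piece. Let $h=L\delta$, with $L$ a constant to be chosen. Starting from the state of $\xi^2$ at $s$, use the control $a$ on $[s,s+h]$ and $u^2(t-h)$ on $[s+h,q]$. Call the result $\xi^3$.

Suppose that $(i,s)\in\mathcal C$ and $\xi^*_i>0$ on the piece. Then $a_i>0$, so $\xi^3_i\ge0$ on $[s,s+h]$. On $[s+h,q]$ we have

$$
\xi^3_i(t)=\xi^2_i(t-h)+\tfrac12a_ih^2+a_ih(t-h-s),
$$

which is nonnegative by (4) if $L$ is large.

Carry out the same construction in reversed time on $[q',s']$, starting from the state of $\xi^2$ at $s'$. On both outer thirds, the states of $\xi^3$ and $\xi^2$ differ by an element of $\Lambda\times\Lambda$ of size $O(\delta)$. We can therefore join the two parts by adding a correction of size $O(\delta)$ to $u^2$ on $[q,q']$.

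The states at partition points are unchanged, so this can be done on all pieces independently. We obtain $\xi^3$ with $\|\xi^3-\xi\|\le C\delta$. Its control is $\tilde u+w$, where $\tilde u$ is in $\Phi$ and $w$ is a correction of size $O(\delta)$.

*Step 3 (averaging).* Put $\xi^4:=(1-\theta)\xi^3+\theta\xi^*$, with $\theta=L'\delta$. Its control is

$$
(1-\theta)\tilde u+\theta\big(u^*+\theta^{-1}(1-\theta)w\big),
$$

which is in $\Phi$ if the constant $L'$ is large.

Fix a piece and an index $i$. If $\xi^*_i\equiv0$ there, then $\xi^4_i\equiv0$ there too. Otherwise $\xi^3_i\ge0$ on each outer third that ends at a zero of $\xi^*_i$. On the rest of the piece, $\xi^*_i\ge c$ and $\xi^3_i\ge-C\delta$. Thus $\xi^4\in F$ if $L'$ is large, and $\|\xi^4-\xi\|\le C\delta$. $\square$

## 4 Distance Estimates (Finitely Many Contacts)

**Theorem 4.1 (One Square Root per Contact)** *Suppose that some $\xi^\circ\in F$ has interior endpoints and exactly $N<\infty$ contacts. Then every trajectory $\xi$ satisfies*

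$$
\operatorname{dist}(\xi,F)\le C\operatorname{viol}(\xi)^{2^{-N}}.
$$

**Proof** Write $\varepsilon=\operatorname{viol}(\xi)$, which we may assume to be small. If $N=0$, take $(1-C\varepsilon)\xi+C\varepsilon\xi^\circ$. Otherwise, let the contacts be $(i_j,\tau_j)$, $j=1,\dots,N$, and put

$$
y_j(\xi):=\xi_{i_j}(\tau_j),\qquad z_j(\xi):=\dot\xi_{i_j}(\tau_j).
$$

These all vanish at $\xi^\circ$. For $\alpha,\beta\in\mathbb R^N$ we therefore have

$$
\alpha\cdot y+\beta\cdot z=\int_0^T\sigma\cdot(u-u^\circ)\,dt,\qquad
\sigma(t):=\sum_{j:\,\tau_j>t}\big(\alpha_j(\tau_j-t)+\beta_j\big)\mathbf e_{i_j}. \tag{5}
$$

*Step 1 (reduction).* We update three objects:

- a face field $\Phi$ containing $u^\circ$;
- a linear space $\mathcal A$ of pairs $(\alpha,\beta)$ for which (5) vanishes on all controls in $\Phi$;
- the set $J$ of indices $j$ such that $\alpha_j\neq0$ for some pair in $\mathcal A$.

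Every $\beta$ occurring in $\mathcal A$ will also be supported in $J$. Let $d\le N$ be the dimension of the space of all $\alpha$ occurring in $\mathcal A$, and put $\delta:=\varepsilon^{2^{-d}}$. We maintain, for all trajectories $\xi$, the estimates

$$
\Delta(u,\Phi)\le C\delta,\qquad y_j(\xi)\le C\delta^2\quad(j\in J). \tag{6}
$$

Initially $\Phi\equiv\Omega$, $\mathcal A=\{0\}$ and $J=\emptyset$. Whenever $J\ne\emptyset$ we have $d\ge1$ and $\varepsilon\le\delta^2$. Hence (2) and (6) give

$$
|y_j(\xi)|+|z_j(\xi)|\le C\delta\quad(j\in J). \tag{7}
$$

Let $Y\subset\mathbb R^{2N}$ be the convex set of values $(y,z)$ attained by controls in $\Phi$, and let

$$
K:=\{(y,z):y\ge0,\ \ y_j=z_j=0\text{ for }j\in J\}.
$$

Both sets contain $0$. If their relative interiors meet, we stop.

If not, they are separated by a hyperplane that does not contain both [10, Thm. 11.3]. This gives a functional $\psi=\alpha\cdot y+\beta\cdot z$ with $\psi\le0$ on $Y$, and with $\alpha_j\ge0$ and $\beta_j=0$ for $j\notin J$. Moreover, either $\psi\not\equiv0$ on $Y$, or $\alpha_j>0$ for some $j\notin J$. If $\alpha$ already occurs in a pair of $\mathcal A$, subtract that pair. This changes $\psi$ on neither $Y$ nor $K$. So we may assume that either $\alpha=0$ or $\alpha$ does not occur in $\mathcal A$.

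Take $\sigma$ from (5). Since $u^\circ$ maximizes $\psi$, it is in $\Phi^\sigma$, and $\gamma=-\psi$ on controls in $\Phi$. Let $u^1$ be the projection of $u$ on $\Phi$. By (6) and (7),

$$
\gamma(u^1)+\sum_{j\notin J}\alpha_jy_j(\xi)\le C\delta.
$$

Since $y_j(\xi)\ge-\varepsilon\ge-\delta$, it follows that $\gamma(u^1)\le C\delta$, and that $y_j(\xi)\le C\delta$ whenever $j\notin J$ and $\alpha_j>0$.

Replace $\Phi$ by $\Phi^\sigma$, and $\mathcal A$ by its span with $(\alpha,\beta)$. If $\alpha\ne0$, then $d$ increases by one, $\delta$ is replaced by its square root, and (6) follows from Proposition 3.1. If $\alpha=0$, then $d$ and $J$ are unchanged and $\sigma$ is piecewise constant, so (6) follows from the last assertion of that proposition.

Each update lowers $\dim Y$ or enlarges $J$, and neither change is ever reversed. The procedure therefore stops.

*Step 2 (a central trajectory).* We now have a point in the relative interior of $Y$ with $y_j=z_j=0$ for $j\in J$ and $y_j>0$ for $j\notin J$. Add the $\tau_j$ to the partition, and let $u^c(t)$ be the barycentre of $\Phi(t)$. Since the point is relatively interior, it is attained by a control $(1-\lambda)u'+\lambda u^c$, with $u'$ in $\Phi$ and $0<\lambda<1$. This control is central.

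Replace it by $u^\circ$ within distance $\rho$ of each $\tau_j$, and restore the states at the partition points by a correction of size $O(\rho)$. For small $\rho$, the resulting trajectory $\hat\xi$ still has a central control. Near $\tau_j$, the coordinate $\hat\xi_{i_j}$ equals $\xi^\circ_{i_j}$ if $j\in J$, and is positive if $j\notin J$.

Hence, for small fixed $\theta>0$, the trajectory $\xi^*:=(1-\theta)\xi^\circ+\theta\hat\xi$ is admissible, has a central control, and has exactly the contacts indexed by $J$. By (6), Proposition 3.2 applies with $\delta=C\varepsilon^{2^{-N}}$. $\square$

## 5 Distance Estimates (At Most Two State Constraints)

Here we make no assumption on the contacts. In particular, a whole boundary arc may be unavoidable.

**Theorem 5.1** *Assume (H) and $m\le2$. Then every trajectory $\xi$ satisfies*

$$
\operatorname{dist}(\xi,F)\le C\operatorname{viol}(\xi)^{2^{-m}}.
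$$

**Proof** If $m=1$, the control $u\equiv\max\Omega$ gives an admissible quadratic trajectory with interior endpoints. It has at most one contact, and Theorem 4.1 applies. Let $m=2$ and write $\varepsilon=\operatorname{viol}(\xi)$, which we may assume to be small.

*Step 1 (cases with at most two contacts).* Choose $\xi^\circ\in F$ with only unavoidable contacts. By (H), it has interior endpoints. If it has no contact, Theorem 4.1 applies. Otherwise let $s$ be its first contact time, with $\xi^\circ_1(s)=0$, say. The vector $v:=a(\xi^\circ;s,T)\in\Omega$ has $v_1>0$.

If also $\xi^\circ_2(s)=0$, then $v_2>0$, and switching to $v$ at time $s$ gives a trajectory with two contacts. So assume $\xi^\circ_2(s)>0$. Put

$$
\varphi:=\max\{w_2:w\in\Omega,\ w_1\ge0\},
$$

and let $b$ be the maximizer with the largest first coordinate. For any $\zeta\in F$ and $r>s$, the vector $a(\zeta;s,r)$ has nonnegative first coordinate. Therefore

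$$
0\le\zeta_2(r)\le P_\zeta(r):=\zeta_2(s)+(r-s)\dot\zeta_2(s)+\tfrac12\varphi(r-s)^2.
$$

Thus switching from $\zeta$ to the control $b$ at time $s$ preserves admissibility, and makes the second coordinate equal to $P_\zeta$.

If $P_{\xi^\circ}>0$ on $[s,T]$, switching to $(1-\theta)b+\theta v$, for small $\theta>0$, gives a trajectory with one contact. Otherwise $P_{\xi^\circ}$, which is positive at $s$ and $T$, equals $\frac12\varphi(t-r)^2$ for some $t\in(s,T)$, and $\varphi>0$. If then $b_1>0$, switching to $b$ gives a trajectory with two contacts. Theorem 4.1 settles all these cases.

*Step 2 (the remaining case).* Now $b=(0,\varphi)$ is the only maximizer. The contact $(2,t)$ is unavoidable, so every $P_\zeta$ has a double zero at $t$. Hence all admissible trajectories have the same state at $s$.

The upper boundary of $\Omega$ is the graph of a concave piecewise affine function with negative right slope at $0$. Let $-\kappa$ be this slope if $b$ is not a vertex, and a slightly larger negative number if it is. Then $n:=(\kappa,1)$ attains its maximum $\varphi$ over $\Omega$ on a face $E$. This face is either $\{b\}$ or a segment with $b$ in its relative interior.

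Following $\xi^\circ$ until $s$ and then using $b$ brings the mass to rest at the origin at time $t$. So every trajectory satisfies

$$
n\cdot\xi(t)=\int_0^s(t-r)\,n\cdot(u-u^\circ)\,dr-\int_s^t(t-r)(\varphi-n\cdot u)\,dr. \tag{8}
$$

In particular, $\xi^\circ$ is itself at rest at the origin at time $t$, and $a(\xi^\circ;t,T)$ has positive coordinates. Choose a vector $\bar a$ with positive coordinates in the relative interior of $\Omega$. Let $\bar\xi\in F$ use $u^\circ$ on $[0,s]$, $b$ on $[s,t]$ and $\bar a$ on $[t,T]$.

We claim that $u^\circ$ is piecewise constant and vertex-valued on $[0,s]$, and that

$$
\int_0^s|u-u^\circ|\,dr\le C\varepsilon^{1/2}. \tag{9}
$$

Granting this, let $\Phi$ equal $\{u^\circ\}$, $E$ and $\Omega$ on the three intervals. By (8) and (9), the numbers $\xi_1(s)$, $\xi_1(t)$, $\xi_2(t)$ and the last integral in (8) are at most $C\varepsilon^{1/2}$. Proposition 3.1, applied on $[s,t]$, then gives $\Delta(u,\Phi)\le C\varepsilon^{1/4}$.

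If $E=\{b\}$, take $\xi^*=\bar\xi$. If $E$ is a segment, obtain $\xi^*$ by adding $\theta(r-s)^2(t-r)^2(1,-\kappa)$ to $\bar\xi$ on $[s,t]$, with $\theta>0$ small. In both cases Proposition 3.2 applies with $\delta=C\varepsilon^{1/4}$ and proves the theorem.

*Step 3 (proof of the claim).* No trajectory is strictly positive on $[0,T]$. By the Hahn–Banach theorem, there is a nonzero measure $\mu=(\mu_1,\mu_2)\ge0$ with $\int\xi\cdot d\mu\le0$ for all trajectories. It is carried by the contacts of $\bar\xi$, so $\mu_1$ is carried by $[s,t]$ and $\mu_2$ by $\{t\}$. Let $\nu_i$ be the mass of $\mu_i$, and let $\tau\in[s,t]$ be the barycentre of $\mu_1$, with $\tau:=t$ if $\nu_1=0$.

Put $\sigma(r):=\int(r'-r)^+d\mu(r')$. Then $\int\xi\cdot d\mu=\int\sigma\cdot(u-\bar u)\,dr$. So every admissible control maximizes $\sigma(r)\cdot w$ over $w\in\Omega$ for a.e. $r$. With $\Phi\equiv\Omega$ in Proposition 3.1, we also have $\gamma(u)\le C\varepsilon$. On $[0,s]$,

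$$
\sigma(r)=\big(\nu_1(\tau-r),\ \nu_2(t-r)\big).
$$

There are three cases.

(a) *$\nu_2>0$ and $\tau<t$.* No nonzero vector is orthogonal to $\sigma$ throughout a subinterval of $[0,s]$. The maximizing faces are therefore vertices, and the claim follows from Proposition 3.1 on $[0,s]$.

(b) *$\nu_2=0$.* On $[0,s)$ the maximizing face is the face $E'$ on which $w_1$ is greatest. The projection $u^1$ of $u$ on $E'$ satisfies $\int_0^s|u-u^1|\,dr\le C\varepsilon^{1/2}$. Let $e$ be the top vertex of $E'$. Replacing $u^\circ$ by $e$ on $[0,s]$ preserves admissibility. Since the state at $s$ is unique, $u^\circ=e$ there. By (8),

$$
\int_0^s(t-r)\,n\cdot(e-u)\,dr\le C\varepsilon.
$$

As $n\cdot(e-u^1)=|e-u^1|$ and $t-r\ge t-s$, we obtain (9).

(c) *$\nu_2>0$ and $\tau=t$.* Now $\sigma(r)=(t-r)\nu$ on $[0,t]$. The maximizing face $E'$ is fixed, contains $b$ and lies in a non-vertical line. The last assertion of Proposition 3.1 gives $\int_0^s|u-u^1|\,dr\le C\varepsilon$ for the projection $u^1$ on $E'$. Let $e$ be the vertex of $E'$ with the largest first coordinate. Since $a(\xi^\circ;s,0)\in E'$, we have $e_1>0$.

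No $E'$-valued control steers $(\xi_1(s),\dot\xi_1(s))$ to a point

$$
\theta\big(\tfrac12(t-s)^2,\,-(t-s)\big),\qquad\theta>0. \tag{10}
$$

For suppose one did. Averaging it with $u^\circ$, we could make $\theta$ arbitrarily small and the trajectory nonnegative on $[0,s]$. Continue on $[s,t]$ with the point of $E'$ whose first coordinate is $\theta$. Since $\nu\cdot\xi=\nu\cdot\bar\xi$, this gives

$$
\xi(r)=\tfrac12(t-r)^2\,\big(\theta,\ \varphi-\theta\nu_1/\nu_2\big)\ge0.
$$

Finishing with $\bar a$, we would get an admissible trajectory that avoids the contact $(1,s)$, which is impossible.

The attainable pairs $(\xi_1(s),\dot\xi_1(s))$ form a convex set containing $0$. Separating it from the ray (10) gives $(A,B)\ne0$, with $A(t-s)\ge2B$, such that $u^\circ(r)$ maximizes $(A(s-r)+B)w_1$ over $E'$ for a.e. $r\le s$. If $B<0$, then $u^\circ_1\le b_1=0$ just before $s$. This is impossible, since $\xi^\circ_1$ is positive there and has a double zero at $s$. So $B\ge0$, $A>0$ and $u^\circ=e$ on $[0,s]$.

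Finally, $\xi_1(s)\ge-\varepsilon$ gives $\int_0^s(s-r)(e_1-u^1_1)\,dr\le C\varepsilon$. Since $|e-u^1|\le C(e_1-u^1_1)$, inequality (1) yields (9). $\square$

## 6 Consequences for the Necessary Conditions

Fix $\bar\xi\in F$. For $\lambda\ge0$ and a vector $\mu$ of nonnegative measures, put

$$
p(t):=\lambda\big(g_1+(T-t)g_0\big)-\int_{[t,T]}(r-t)\,d\mu(r).
$$

A *multiplier on $[\tau,T]$* is a nonzero pair $(\lambda,\mu)$ such that $\mu$ is carried by the contacts of $\bar\xi$ in $[\tau,T]$, and $\bar u(t)$ minimizes $p(t)\cdot v$ over $v\in\Omega$ for a.e. $t\in[\tau,T]$. The minimum principle asserts that there is a multiplier on $[0,T]$. A minimizer has one on every $[\tau,T]$, since its tails are also minimizers.

The first-order minimax condition [8, Thm. 7.1] says that, for a.e. $t$, no $v\in\Omega$ makes all of the numbers

$$
\big(g_1+(T-t)g_0\big)\cdot(v-\bar u(t)),\qquad-(r-t)(v_i-\bar u_i(t))\quad\big((i,r)\text{ a contact},\ r\ge t\big)
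$$

negative. The quantity $p(t)\cdot(v-\bar u(t))$ is a nonnegative combination of these numbers. So a multiplier on $[\tau,T]$ yields the condition at almost every $t\ge\tau$ for which $(\lambda,\mu([t,T]))\ne0$. We say that it *covers* these times.

For $\lambda=1$ and arbitrary $\mu\ge0$, define the *defect*

$$
\operatorname{def}(\mu):=\int_0^T\Big(p(t)\cdot\bar u(t)-\min_{v\in\Omega}p(t)\cdot v\Big)dt+\int\bar\xi\cdot d\mu\ \ge0.
$$

It vanishes exactly when $(1,\mu)$ is a multiplier on $[0,T]$. Let $D(R)$ be the least defect among measures of total mass at most $R$.

**Theorem 6.1** *Assume (H), and let $\bar\xi$ be a minimizer for (L).*

*(i) If an admissible trajectory with interior endpoints has $N$ contacts, $1\le N<\infty$, then*

$$
G(\varepsilon)\le C\varepsilon^{2^{-N}},\qquad D(R)\le CR^{-1/(2^N-1)}.
$$

*If $m\le2$, these bounds hold with $m$ in place of $N$, whatever the contacts.*

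*(ii) For each $N\ge1$ there is such a problem, with $m=3$, for which these orders are exact as $\varepsilon\to0$ and $R\to\infty$, and for which $N+1$ multipliers are needed to cover almost all times. The orders for $m=1$ and $m=2$ are also attained.*

*(iii) There is a problem with $m=3$ for which*

$$
G(\varepsilon)\asymp\frac1{\log(1/\varepsilon)}\quad(\varepsilon\to0),\qquad D(R)\asymp\frac1{\log R}\quad(R\to\infty),
$$

*and no finite family of multipliers covers almost all times.*

**Proof** By Fubini's theorem,

$$
\operatorname{def}(\mu)=g(\bar\xi)-\min_\xi\Big(g(\xi)-\int\xi\cdot d\mu\Big),
$$

the minimum being over all trajectories. The expression in brackets is affine and continuous in each variable separately. The trajectories form a compact convex set, as do the measures of mass at most $R$ in the weak* topology. The minimax theorem [8, Thm. 3.2] therefore gives

$$
D(R)=g(\bar\xi)-\min_\xi\big(g(\xi)+R\operatorname{viol}(\xi)\big)=\max_{\varepsilon\ge0}\big(G(\varepsilon)-R\varepsilon\big). \tag{11}
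$$

The bounds on $G$ in (i) follow from Theorems 4.1 and 5.1. By (11), an upper or lower bound on $G$ of order $\varepsilon^\alpha$, with $0<\alpha<1$, gives a corresponding bound on $D$ of order $R^{-\alpha/(1-\alpha)}$. This proves (i).

Suppose that $G(\varepsilon)\asymp1/\log(1/\varepsilon)$. Taking $\varepsilon=R^{-2}$ in (11) gives $D(R)\ge c/\log R$ for large $R$. Since $G$ is bounded, only $\varepsilon\le C/R$ matters in (11), and so $D(R)\le C/\log R$.

The remaining assertions concern $G$ and the number of multipliers. They are established in Sect. 7. $\square$

**Comments.**

1. If (L) has no unavoidable contact, it has a strictly positive trajectory. Every multiplier on $[0,T]$ then has $\lambda>0$, and the minimum principle is sufficient for optimality. So unavoidable contacts are the only setting in which the minimax condition can add information about (L).

2. The first equality in (11) holds for any $\bar\xi\in F$. By compactness, $D(R)\to0$ if and only if $\bar\xi$ is a minimizer. This asymptotic condition thus implies both the minimum principle and the minimax condition. Theorem 6.1 gives the size of the multipliers it requires.

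## 7 Example

Take $m=3$ and

$$
\omega_0=(8,-6,1),\qquad\omega_1=(1,8,-6),\qquad\omega_2=(-6,1,8),\qquad\omega_*=(7,7,7).
$$

Consider the problem

$$
\begin{cases}
\text{Minimize }-(\dot\xi_1+\dot\xi_2+\dot\xi_3)(T)\ \text{ subject to}\\
\ddot\xi(t)\in\Omega:=\operatorname{co}\{\omega_0,\omega_1,\omega_2,\omega_*,(-1,-1,-1)\},\quad\text{a.e. }t\in[0,T],\\
\xi(t)\ge0,\quad\text{for all }t\in[0,T],\\
\xi(0)=(4,9,\tfrac12),\qquad\dot\xi(0)=(-8,-2,1).
\end{cases}
$$

The origin is interior to $\Omega$. Indices of coordinates, and of the $\omega_k$, are read modulo 3. Thus the coordinates $k,k+1,k+2$ of $\omega_k$ are $1,8,-6$. For $k\ge0$ put

$$
t_k:=3-2^{2-k},\qquad\ell_k:=t_{k+1}-t_k=2^{1-k},\qquad I_k:=[\max(t_k,0),\,t_{k+1}].
$$

We use the horizons $T_N:=t_N+\ell_N/2$, for $1\le N<\infty$, and $T_\infty:=4$. Put $t_\infty:=3$. Let $u^N$ equal $\omega_k$ on $I_k$ for $k<N$, and $\omega_*$ on $[t_N,T_N]$.

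**Proposition 7.1** *Let $1\le N\le\infty$ and $T=T_N$.*

*(a) The control $u^N$ gives the unique minimizer. It has interior endpoints and, if $N<\infty$, exactly $N$ contacts.*

*(b) If $N<\infty$, the least number of multipliers that cover almost all times is $N+1$. If $N=\infty$, no finite number suffices.*

*(c) If $N<\infty$, then $G(\varepsilon)\ge9\cdot2^{-N}\varepsilon^{2^{-N}}$ for $0<\varepsilon<1$.*

*(d) If $N=\infty$, then $V(0)=-21$ and, for $0<\varepsilon<1/e$,*

$$
\frac5{\log(1/\varepsilon)}\le G(\varepsilon)\le\frac C{\log(1/\varepsilon)}.
$$

**Proof** (a): For $t_k+s\in I_k$, the coordinates $k,k+1,k+2$ of $\xi^\infty(t_k+s)$ are

$$
\tfrac12s^2,\qquad4(\ell_k-s)^2,\qquad2\ell_k^2+2\ell_ks-3s^2. \tag{12}
$$

Indeed, these formulas give the initial state when $k=0$ and $s=1$, and they have the right second derivatives. At $s=\ell_k$ they give position $\ell_k^2(\frac12,0,1)$ and velocity $\ell_k(1,0,-4)$. After a cyclic shift, these are the values $\ell_{k+1}^2(0,4,2)$ and $\ell_{k+1}(0,-8,2)$ with which the next arc begins.

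The third function in (12) is concave and positive at both ends. So $\xi^\infty$ is admissible, and its contacts before time 3 are the pairs $(k,t_k)$, $k\ge1$. It comes to rest at the origin at time 3, and then leaves with acceleration $\omega_*$. Its cost is $-21$.

The maximum of $v_{k+1}$ over $\Omega$ is attained only at $\omega_k$. If an admissible control agrees with $u^\infty$ before $I_k$, the constraint $\xi_{k+1}(t_{k+1})\ge0$ forces it to equal $\omega_k$ on $I_k$. By induction, all admissible controls agree with $u^\infty$ up to $t_N$.

After $t_N$, the unique best control value is $\omega_*$. For finite $N$, using it in place of $\omega_N$ on $[t_N,T_N]$ lowers only coordinate $N+1$, and by at most $\ell_N^2/8$. By (12), that coordinate of $\xi^\infty$ is at least $\ell_N^2$ there. This proves (a).

(b): For any multiplier, $\sigma:=-p$ is continuous and has nonnegative coordinates. Suppose the multiplier covers times on both sides of $t_k$, where $k$ is finite and $1\le k\le N$. Then $\sigma(t_k)\ne0$, and the control values on both sides of $t_k$ maximize $\sigma(t_k)\cdot v$ over $\Omega$.

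If $k<N$, this is impossible, because every coordinate of $\frac12(\omega_{k-1}+\omega_k)$ is less than 7. If $k=N$, there are no later contacts, so $\sigma(t_N)$ is a positive multiple of $(1,1,1)$. The only maximizer is then $\omega_*$, again a contradiction. Hence each arc of $u^N$ needs its own multiplier.

Conversely, a unit mass at the contact $(k+1,t_{k+1})$, with $\lambda=0$, is a multiplier on the tail that begins with $I_k$, and it covers $I_k$. The pair $(1,0)$ is a multiplier on $[t_N,T_N]$ and covers that interval.

(c), and the lower bound in (d): Fix a finite $n\ge1$ and put

$$
\delta_k:=\tfrac14\ell_k\,\varepsilon^{2^{-k}},\qquad W_k:=[t_k-\delta_k,\,t_k+\delta_k],\qquad k=1,\dots,n.
$$

These windows are disjoint. Replace $u^\infty$ by $\omega_*$ on each of them. The resulting trajectory is $\xi^\infty+\sum_k\eta^k$, where $\eta^k$ is the effect of the change on $W_k$.

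In coordinates $k,k+1,k+2$, the second derivative of $\eta^k$ is $(-1,13,6)$ on the left half of $W_k$ and $(6,-1,13)$ on the right half. Integration gives, for every coordinate $i$,

$$
\eta^k_i\ge-\delta_k^2\ \text{ on }W_k,\qquad\eta^k_i(t)\ge5\delta_k(t-t_k-\delta_k)\ \text{ after }W_k.
$$

The gap between $W_k$ and $W_{k+1}$ is at least $\ell_k/2$. So on $W_{k+1}$,

$$
\eta^k_i\ge\tfrac58\ell_k^2\varepsilon^{2^{-k}}\ge\tfrac1{64}\ell_k^2\varepsilon^{2^{-k}}=\delta_{k+1}^2.
$$

Thus the clearance created by each window absorbs the loss in the next. The constraints can be violated only on $W_1$, and there by at most $\delta_1^2\le\varepsilon$.

Each unit of time spent at $\omega_*$ in place of an $\omega_k$ lowers the cost by $21-3=18$. For finite $N$, take $n=N$ and also use $\omega_*$ on $[t_N+\delta_N,T_N]$. As in (a), this causes no further violation. The cost is below that of $u^N$ by at least $18\delta_N$, which is (c).

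For $N=\infty$, the gain is at least $36\delta_n=18\cdot2^{-n}\varepsilon^{2^{-n}}$. Put $L:=\log(1/\varepsilon)>1$ and choose $n\ge1$ with $x:=2^{-n}L\in(\frac12,1]$. The gain is then at least $18xe^{-x}/L\ge5/L$.

The upper bound in (d): Since $G$ is bounded, we may assume $\varepsilon\le800^{-2}$. Let $\operatorname{viol}(\xi)\le\varepsilon$. Put $A_0:=\varepsilon$ and

$$
A_k:=\varepsilon+\int_0^{t_k}(3-r)\,|u-u^\infty|\,dr\quad(k\ge1).
$$

On $I_k$, let $f:=8-u_{k+1}\in[0,14]$. Checking the five vertices of $\Omega$ shows that $|u-u^\infty|\le13f$ there. The inequality $\xi_{k+1}(t_{k+1})\ge-\varepsilon$ gives $\int_{I_k}(t_{k+1}-r)f\,dr\le A_k$. By (1),

$$
\int_{I_k}|u-u^\infty|\,dr\le13\sqrt{56A_k}\le98\sqrt{A_k}.
$$

Since $3-r\le2\ell_k$ on $I_k$, the numbers $B_k:=A_k/\ell_k^2$ satisfy

$$
B_{k+1}\le4B_k+784\sqrt{B_k}\le800\sqrt{B_k}\qquad\text{whenever }B_k\le1.
$$

By induction, $B_k\le800^2\varepsilon^{2^{-k}}$ as long as the right side is at most 1. For the last such $k$ we have $B_k\le1$ and $\ell_k\le C/\log(1/\varepsilon)$. Since $|u-u^\infty|\le14$,

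$$
\int_0^3(3-r)\,|u-u^\infty|\,dr\le\ell_k^2+7(2\ell_k)^2=29\ell_k^2.
$$

A second use of (1) gives $\int_0^3|u-u^\infty|\,dr\le C\ell_k$. No cost can be gained on $[3,4]$, where $u^\infty=\omega_*$. Hence $G(\varepsilon)\le C\ell_k$, as required. $\square$

**Proposition 7.2** *For $m=1$ and for $m=2$, there is a problem satisfying (H) with $G(\varepsilon)\ge c\,\varepsilon^{2^{-m}}$ for $0<\varepsilon<1$.*

**Proof** For $m=1$, take $\Omega=[1,2]$, $\xi(0)=1$, $\dot\xi(0)=-2$, $T=2$ and cost $\dot\xi(2)$. The minimizer uses $u=2$ until time 1 and $u=1$ afterwards. Switching at time $1-\varepsilon^{1/2}$ violates the constraint by $\varepsilon$ and gains $\varepsilon^{1/2}$.

For $m=2$, delete the third coordinate from the example above and take $T=T_2$. As before, the controls $(8,-6)$ and $(1,8)$ are forced on $I_0$ and $I_1$, and $(7,7)$ is optimal afterwards. The trajectory constructed for Proposition 7.1(c) gains at least $(14-9)\delta_2=\frac58\varepsilon^{1/4}$. $\square$

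This completes the proof of Theorem 6.1.

**Comment:** The cost in the three-dimensional example involves only velocities. So $V(\varepsilon)$ is also the optimal value when the initial position is moved by $\varepsilon(1,1,1)$ and the constraints are enforced exactly. For $T=4$, a displacement of $10^{-16}$ changes the optimal value by more than $0.13$.

## Conclusions

The example that separates the first-order minimax condition from the minimum principle has one unavoidable contact. For a point mass with polytopic accelerations in an orthant, and with interior endpoints, each contact costs at most one square root in the distance estimate, and this bound is attained. With one or two state constraints, at most one or two square roots can occur. With three there can be infinitely many, although the dynamics are linear and time-invariant and the constraints are polyhedral.

For such a problem, finitely many applications of the minimum principle do not reproduce the minimax condition. An exact penalty method needs a parameter exponential in $1/\delta$ to find the optimal value to accuracy $\delta$. The logarithmic rate is exact for our example; we do not claim that it is the worst possible rate when $m\ge3$.
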